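# The Price of Hearing Only the Participants: Minimax Fit of Online Participant Selection in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated learning server that selects $m$ of $N$ devices per epoch receives updates from those $m$ devices only. We ask how well such a server can meet a long-term bound on a convex, $\beta$-smooth loss of the averaged update, when some fixed cohort meets it. Rounding a fractional selection can lose a Jensen gap of about $\beta/(2m)$ per epoch. We show that under this feedback no algorithm escapes the gap for exponentially many epochs. For $N\ge2m$ and $\beta\le\sqrt m$, we determine the minimax violation at every horizon up to universal constants. We also find the exact rate at which the gap disappears. As $m$ and $N/m$ grow, the minimax violation per epoch at horizon $\binom Nm^{\tau}$ is asymptotic to $\frac{\beta}{2m}\cdot\frac{1-\tau}{1+\tau}$ for $0<\tau\le1/2$. The lower bound hides the best cohort by secret sharing. The matching algorithm recombines a random number of candidate cohorts.**

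## I. Introduction

Federated learning trains a model by averaging updates computed on many devices. Bandwidth limits how many devices can take part, so the server must choose a cohort before it knows what the cohort will contribute.

Jin et al. [1] formulate this choice as an online program with a long-term constraint on the loss of the aggregated model. They learn a fractional selection, round it, and measure the cumulative constraint violation, called the *fit*. Their Lemma 1 accounts for rounding by a Jensen gap that is treated as a constant, although such a gap can arise in every epoch. Their primal step also evaluates the loss at arbitrary selections, which requires the updates of devices that did not train.

These two features raise one question. *Is the Jensen gap a defect of rounding, or is it the price of not hearing from the unselected devices?* If all updates were revealed, exponential weights over cohorts would remove the gap after polynomially many epochs.

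Existing research does not settle the question. Semi-bandit theory is tight for linear losses [3], [4], which have no Jensen gap. The closest nonlinear result [2] treats scalar inputs and weaker feedback, and its lower bound has an unknown dependence on $m$. That dependence is what decides whether a gap of order $1/m$ can be avoided.

In this paper, we first determine the minimax fit. With $T_k=\binom Nk/\binom mk$, it is of order

$$\min\{T,\sqrt{T_1T}\}+\frac{\beta}{m^2}\sum_{k=2}^m\min\{T,\sqrt{T_kT}\}.\tag{1}$$

At least $T_k$ epochs are needed to see every group of $k$ devices together. So the Jensen gap splits into $m-1$ equal parts, and the part indexed by $k$ starts to shrink only at time $T_k$. A relax-and-round algorithm has the optimal order for all $T\le(N/m)^{m/2}$.

We then determine the leading constant for horizons $\binom Nm^\tau$ with $0<\tau\le1/2$. For $1/2<\tau<1$ we determine it only within a factor $4/3$.

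Section II gives the model, Section III the algorithms, and Section IV the results. Section V evaluates the bounds, Section VI reviews related work, and Section VII concludes. Proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

**Devices and Cohorts:** There are $N\ge2m\ge4$ devices, all available. A *cohort* is an $m$-subset of $[N]$. There are $M=\binom Nm=T_m$ cohorts.

**Updates and Loss:** In epoch $t\le T$, device $i$ has an update $\rho_{t,i}\in\mathbb R^d$ of Euclidean norm at most 1. For a nonempty set $K$ of devices, $y_t(K)$ is the average of their updates. The loss of a cohort $S$ is

$$\ell_t(S)=F_t(y_t(S)).$$

The function $F_t$ is *admissible*: convex and 1-Lipschitz, with a $\beta$-Lipschitz gradient. This is the loss in equation (8) of [1], with the current model and the normalization absorbed into $F_t$. As in the analysis of [1], losses and updates are inputs. They are fixed in advance, and $d$ is unrestricted.

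**Feedback:** The server picks a cohort $S_t$, possibly at random. It then sees $F_t$ and the updates $\rho_{t,i}$ for $i\in S_t$.

### B. Problem Formulation

We isolate the long-term convergence constraint of [1],

$$\sum_{t=1}^T(\ell_t(S_t)-\varepsilon)\le0.\tag{2}$$

An input is *feasible* if some fixed cohort satisfies (2). The server aims to minimize its violation of (2) on feasible inputs. A resource objective would only add requirements, so our lower bounds also apply when one is present.

## III. Online Algorithm Design

The first two algorithms use the regularized leader rule of [3]. Given a polytope $\mathcal Q$, rates $\eta_a>0$ and nonnegative estimates $z_s$, it chooses

$$q_t=\arg\min_{q\in\mathcal Q}\ \sum_{s<t}\langle q,z_s\rangle-2\sum_a\frac{\sqrt{q_a}}{\eta_a}.\tag{3}$$

### A. Relax-and-Round Algorithm

We use the pairwise rounding of [1], which goes back to [9], [10], with pairs taken in a fixed order. It acts recursively on $p\in[0,1]^N$ with integer sum. A single coordinate is already integral. Otherwise let $s=p_1+p_2$, and merge devices 1 and 2 into a first device $*$.

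- If $s\le1$, set $p_*=s$ and draw $w\in\{1,2\}$ with probability proportional to $p_w$.
- If $s>1$, set $p_*=s-1$, draw $w$ with probability proportional to $1-p_w$, and select the other device.

If both weights vanish, $w$ is arbitrary. Independently round the shorter vector to a set $S'$, and select its members, with $*$ replaced by $w$.

> **Algorithm 1.** Let $\mathcal Q=\{q\in[0,1]^N:\sum_iq_i=m\}$ and $\eta_i=(2T)^{-1/2}$. In each epoch:
> 1. Compute $q_t$ by (3) and round it to $S_t$.
> 2. Set $g_t=\nabla F_t(y_t(S_t))$ and $z_{t,i}=\mathbf 1\{i\in S_t\}(1+\langle g_t,\rho_{t,i}\rangle)/q_{t,i}$.

### B. Sub-Cohort Learning Algorithm

The server can evaluate every subset of its cohort. Put $b_1=2$ and $b_k=\beta/(2(k-1)^2)$ for $k\ge2$. Define $d_t(\{i\})=F_t(\rho_{t,i})-F_t(0)+1$, and for $|K|=k\ge2$ define

$$d_t(K)=b_k+F_t(y_t(K))-\frac1k\sum_{i\in K}F_t(y_t(K\setminus i)).$$

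> **Algorithm 2** (depth $\kappa$). Let $\mathcal Q$ be the convex hull of the vectors $(\mathbf 1\{K\subseteq S\})_{1\le|K|\le\kappa}$ over cohorts $S$. For $|K|=k$, let $\eta_K=\binom mk\sqrt{2/T}/b_k$. In each epoch:
> 1. Compute $q_t$ by (3) and draw $S_t$ with $\Pr(K\subseteq S_t)=q_{t,K}$.
> 2. Set $z_{t,K}=\mathbf 1\{K\subseteq S_t\}\,d_t(K)\big/\big(\binom m{|K|}q_{t,K}\big)$.

### C. Crossover Algorithm

A uniform colouring $\chi:[N]\to[m]$ is injective on a given cohort with probability $m!/m^m\ge e^{-m}$. Hence some family of at most $e^m(1+\ln M)$ colourings contains an injective one for every cohort [13]. Fix such a colouring $\chi_S$ for each $S$. We call the colours *seats*, and write $S_j$ for the member of $S$ in seat $j$.

Fix $\sigma\in(0,1)$. If $\sigma>1/2$, let $L=1$. If $\sigma\le1/2$, let $L$ be random in $\{1,L_0\}$, where $L_0=\lfloor1/\sigma\rfloor\ge2$, with

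$$\mathbb E[1/L]=2\sigma-\sigma^2.\tag{4}$$

This is possible because $1/L_0\le3/(2L_0+2)<3\sigma/2\le2\sigma-\sigma^2\le1$.

**Crossover Experiment:** Let $q$ be a positive distribution on cohorts.

1. Draw $\chi$ from the law of $\chi_S$ under $q$. Let $q_\chi$ be $q$ conditioned on $\chi_S=\chi$.
2. Draw $L$, and then independent *parents* $P^1,\dots,P^L\sim q_\chi$.
3. Give each seat $j$ an independent uniform owner $o_j\in[L]$. The *child* is the cohort $A=\{P_j^{o_j}:j\in[m]\}$.
4. Mark each seat independently with probability $\sigma L$. Let $K_l$ be the set of marked seats owned by $l$.
5. Draw $l_0\in[L]$ uniformly and put $K=K_{l_0}$. Draw $S$ from $q_\chi$ conditioned to agree with $P^{l_0}$ on $K$.

> **Algorithm 3.** In each epoch:
> 1. Set $q_t(S)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(S))$.
> 2. With probability $1-\gamma$, play the child $A$ of the experiment for $q_t$, and set $\hat\ell_t=0$.
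> 3. Otherwise, play an exploratory cohort and form the estimate $\hat\ell_t$ given in Appendix F.

The estimate targets a surrogate that, up to a small error, lies below the loss of every cohort. Steps 4 and 5 of the experiment are used only to construct this surrogate and its estimate.

## IV. Performance Analysis

### A. Performance Metrics

**Regret and Fit:** Define

$$\mathrm{Reg}=\mathbb E\sum_t\ell_t(S_t)-\min_S\sum_t\ell_t(S),\qquad \mathrm{Fit}=\Big[\mathbb E\sum_t(\ell_t(S_t)-\varepsilon)\Big]^+.$$

Let $\mathcal R$ be the infimum over algorithms of the supremum of $\mathrm{Reg}$ over inputs.

The number $\mathcal R$ is also the minimax fit on feasible inputs. Feasibility gives $\mathrm{Fit}\le[\mathrm{Reg}]^+$. Conversely, adding a constant to $F_T$ changes no decision, and it can make the best cohort satisfy (2) with equality.

### B. Regret and Fit Analysis

**Roadmap:** Lemmas 1–3 analyze the three designs, and Lemma 4 gives lower bounds. Theorem 1 determines the order of $\mathcal R$, and Theorem 2 its leading constant. Corollary 1 returns to the setting of [1]. Throughout, $0<\beta\le\sqrt m$.

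**Lemma 1.** *Algorithm 1 has $\mathrm{Reg}\le4\sqrt{2T_1T}+2\beta T/m$.*

*Proof.* See Appendix A. □

**Lemma 2.** *Algorithm 2 has $\mathrm{Reg}\le\sum_{k\le\kappa}b_k\sqrt{8T_kT}+T\sum_{\kappa<k\le m}b_k$.*

*Proof.* See Appendix B. □

Let $\psi(\sigma)=\frac{1-\sigma}{1+\sigma}$ for $\sigma\le1/2$, and $\psi(\sigma)=\frac{1-\sigma}{2\sigma}$ for $\sigma>1/2$.

**Lemma 3.** *In the crossover experiment, $S\sim q$. There is a random vector $c\in\mathbb R^N$, determined by the experiment, with $\|c\|_1\le6m$ and the following properties.*

1. *$\mathbb E[c\mid S]=0$.*
2. *$\mathbb E[c\mid A]=\mathbb E[\mathbf 1_A-\mathbf 1_S\mid A]$.*
3. *$\mathbb E\|\sum_ic_i\rho_i\|^2\le m\psi(\sigma)$ whenever all $\|\rho_i\|\le1$.*

*Moreover, for $1\le k\le m$ there is a distribution $\nu$ on cohorts such that, for all cohorts $B$ and $S$,*

$$\Pr(A=B,\ |K|\le k\mid S)\le\Gamma\nu(B),\qquad\Gamma=e^m(1+\ln M)(eN/k)^k.\tag{5}$$

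*Proof.* See Appendix C. □

Correlations within $q$ affect the variance in property 3. They enter with opposite signs for one parent and for $L_0$ parents, and (4) makes them cancel exactly.

**Lemma 4.** *Let $\lambda=\beta/(16m^2)$ and $\pi_k=T\binom m{k+1}/T_{k+1}$. Then:*

- *(a) $\mathcal R\ge\frac1{32}\min\{T,\sqrt{T_1T}\}$.*
- *(b) $\mathcal R\ge\frac\lambda{32}\min\{T,\sqrt{MT}\}$.*
- *(c) $\mathcal R\ge\frac{3\lambda}8(m-k)(1-\pi_k)T$ for $1\le k<m$.*

*Proof.* See Appendix D. □

**Theorem 1.** *For every $T\ge1$, $\mathcal R$ lies between two positive universal multiples of (1).*

*Proof.* See Appendix E. □

**Theorem 2.** *Let $m\to\infty$, $N/m\to\infty$ and $\ln T/\ln M\to\tau\in(0,1)$, with $1\le\beta\le\sqrt m$. If $\tau\le1/2$, then*

$$\frac{\mathcal R}T=(1+o(1))\,\frac\beta{2m}\cdot\frac{1-\tau}{1+\tau}.$$

*If $\tau>1/2$, every limit point of $2m\mathcal R/(\beta T)$ lies between $\frac{1-\tau}{1+\tau}$ and $\min\{\frac13,\frac{1-\tau}{2\tau}\}$.*

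*Proof.* See Appendix F. □

The factor $\beta/(2m)$ is the worst-case Jensen gap of an average of $m$ independent draws, approached by orthonormal updates. Each lower bound behind the two theorems uses a single loss function, known in advance, in dimension $O(N^2)$.

**Corollary 1.** *Let the server select any set $S$ of at most $m$ devices, with loss $F_t(\frac1m\sum_{i\in S}\rho_{t,i})$. Let $\varepsilon=\beta/(512m)$ and $T\le\frac12(N/(4m))^{m/2}$. For every algorithm there is an input on which each set has the same loss in all epochs, one cohort has loss $0$, and $\mathrm{Fit}\ge\varepsilon T$.*

*Proof.* See Appendix G. □

On integer decisions, this constraint has zero variation and a strictly feasible point. So the integer analogues of Assumptions 2 and 3 in [1] do not prevent linear fit over an exponentially long horizon.

## V. Evaluation

We run no experiments. Table I evaluates Theorem 2.

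**TABLE I: Share of the Jensen gap that remains at $T=M^\tau$**

| $\tau$ | $\to0$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ | $9/10$ |
|---|---|---|---|---|---|---|
| Share | $1$ | $3/5$ | $1/2$ | $1/3$ | $[1/7,1/6]$ | $[1/19,1/18]$ |

Halving the gap thus takes $M^{1/3+o(1)}$ epochs. For $N=10^4$ and $m=100$, Corollary 1 applies to every $T\le10^{69}$. With all updates revealed, exponential weights has fit $O(\sqrt{Tm\ln N})$ on feasible inputs [16].

## VI. Related Work

We group earlier work into three categories.

**Combinatorial Bandits:** For linear losses, the first term of (1) is known from Audibert et al. [3] and Lattimore et al. [4]. Chen, Han and Wang [2] study a nonlinear function of a scalar sum under bandit feedback. For a non-polynomial function they obtain regret of order $\min\{T,\sqrt{N^mT}\}$, with a lower-bound constant whose dependence on $m$ they leave open. Cesa-Bianchi and Papini [5] give a winner-feedback model in which $m$-sets also behave as unrelated arms.

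The idea of hiding one subset from all others, used in Lemma 4(b), appears in [2]. Our bounds concern the whole smooth convex class of vector losses and allow the server to see each selected update. They give the dependence on $m$ at every horizon.

**Learning with Limited Observation:** Hazan and Koren [6] study regression from few attributes. Bullins et al. [7] use indistinguishable marginals to prove limits on the attainable precision. Saad and Blanchard [8] combine a few observed experts and compete with the best single expert.

These works have different comparators. In our problem the error floor eventually vanishes, and Theorem 2 gives its rate of decay.

**Rounding and Other Tools:** The exchange property in Appendix A is a case of stochastic covering [11], [12]. The lower bounds use Shamir's secret sharing [14] and the interpolation conditions of Taylor et al. [15]. Algorithm 3 uses colour coding [13] and uniform crossover [17]. Running exponential weights on a surrogate built from a kernel follows Bubeck et al. [18].

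To our knowledge, the variance cancellation in Lemma 3 and the resulting exact curve are new.

## VII. Conclusion

When only participants report, a loss of the size of the Jensen gap is unavoidable for exponentially many epochs. We determined the minimax fit at every horizon, and its leading constant at horizons $M^\tau$ with $0<\tau\le1/2$. The constant for $\tau>1/2$, the range $\beta>\sqrt m$ and the case of small dimension remain open. Algorithms 2 and 3 establish statistical limits and are not computationally efficient.

## Appendix

### A. Proof of Lemma 1

*Leader rule.* We first recall the standard bound: for $u\in\mathcal Q$,

$$\sum_t\langle q_t-u,z_t\rangle\le2\sum_a\frac{\sqrt{q_{1,a}}}{\eta_a}+\sum_{t,a}\eta_aq_{t,a}^{3/2}z_{t,a}^2.\tag{6}$$

Let $\Phi_t$ be the objective in (3). Its minimizer is positive, since the square root has infinite slope at 0. Put $w_a=\sqrt{q_{t,a}}-\sqrt{q_{t+1,a}}$. First-order optimality gives

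$$\Phi_t(q_{t+1})-\Phi_t(q_t)\ge\sum_a\frac{w_a^2}{\eta_a\sqrt{q_{t,a}}}.$$

Also $q_{t,a}-q_{t+1,a}\le2\sqrt{q_{t,a}}\,w_a$. Completing the square yields

$$\Phi_{t+1}(q_{t+1})-\Phi_t(q_t)\ge\langle q_t,z_t\rangle-\sum_a\eta_aq_{t,a}^{3/2}z_{t,a}^2.$$

Sum over $t$ and use $\Phi_{T+1}(q_{T+1})\le\sum_t\langle u,z_t\rangle$ to obtain (6).

*Exchange property.* By induction, the rounding preserves the marginals and the sum. We claim that for $0<p_i<1$, the laws of its output $S$ given $i\in S$ and given $i\notin S$ can be coupled to differ by one exchange.

For $i\ge3$, apply induction to $S'$ and use the same $w$. Now let $i=1$ and $s\le1$. Given $1\in S$, the output is $S'$ conditioned on $*\in S'$, with $*$ replaced by 1. Given $1\notin S$, it is a mixture of two laws:

- The same conditioned set with $*$ replaced by 2. This differs by one exchange.
- The set $S'$ conditioned on $*\notin S'$. This differs by one exchange, by induction.

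The case $s>1$ follows by taking complements, and $i=2$ is symmetric.

*Regret.* Condition on the past. The exchange property gives $\|\mathbb E[g_t\mid i\in S_t]-\mathbb Eg_t\|\le2\beta/m$. Hence

$$\mathbb Ez_{t,i}\le1+\langle\mathbb Eg_t,\rho_{t,i}\rangle+2\beta/m.$$

Also $\langle q_t,z_t\rangle=m+m\langle g_t,y_t(S_t)\rangle$. By convexity, every cohort $S^*$ satisfies

$$\mathbb E\ell_t(S_t)-\ell_t(S^*)\le\tfrac1m\mathbb E\langle q_t-\mathbf 1_{S^*},z_t\rangle+2\beta/m.$$

Finally, $\mathbb Ez_{t,i}^2\le4/q_{t,i}$ and $\sum_i\sqrt{q_{t,i}}\le\sqrt{Nm}$. So the expected right side of (6) is at most $4\sqrt{2NmT}$. □

### B. Proof of Lemma 2

Let $|K|=k\ge2$ and let $i$ be uniform in $K$. Then

$$y_t(K\setminus i)-y_t(K)=\frac{y_t(K)-\rho_{t,i}}{k-1}\tag{7}$$

has mean zero and mean square at most $(k-1)^{-2}$. Convexity and smoothness give $0\le d_t(K)\le b_k$. This also holds for $k=1$, by the Lipschitz bound.

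Averages over subsets telescope. Up to a term independent of $S$,

$$\ell_t(S)=\sum_{k=1}^m\binom mk^{-1}\sum_{K\subseteq S,\ |K|=k}d_t(K).$$

Discarding the levels above $\kappa$ changes the regret by at most $T\sum_{k>\kappa}b_k$. The estimates $z_t$ are unbiased for the remaining linear loss. By Cauchy–Schwarz, $\sum_{|K|=k}\sqrt{q_K}\le\binom mk\sqrt{T_k}$ on $\mathcal Q$. So level $k$ contributes at most $b_k\sqrt{2T_kT}$ in expectation to each of the two terms of (6). □

### C. Proof of Lemma 3

*The experiment.* Condition on $\chi$, $L$, $l_0$, the owners and the marks. Then $S\sim q_\chi$. The cohorts $S$ and $P^{l_0}$ are independent and identically distributed given their common restriction $S_K$ to $K$.

It follows that $S\sim q$. Given $(S,L)$, the set $K$ contains each seat independently with probability $\sigma$.

The law of $A$ given $(S,K)$ depends only on $(\chi_S,S_K)$. At most $\Gamma$ such pairs have $|K|\le k$. Let $\nu$ be the uniform mixture of the corresponding laws. This proves (5).

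*Definition of $c$.* For a cohort $P$ with colouring $\chi$, let $x_j(P)$ be the unit vector $e_{P_j}$ minus its mean under $q_\chi$. Put

$$I=\sum_{j\in K}x_j(S),\qquad O=\sum_{j\notin K}x_j(S),\qquad X=\sum_jx_j(P^{o_j}),$$

$$\Omega_l=\sum_{j\notin K_l}\mathbb E_{P\sim q_\chi}\big[x_j(P)\mid P\text{ agrees with }P^l\text{ on }K_l\big].$$

Let $a=\frac{1/L-\sigma}{1-\sigma}$ and $a'=\frac{1/L}{1-\sigma}$, so that $a\ge0$ and $a+(L-1)a'=1$. Define

$$c^{(1)}=\frac{1-\sigma}\sigma I-O,\qquad c^{(2)}=X-I-a\Omega_{l_0}-a'\sum_{l\ne l_0}\Omega_l.$$

Set $c=\alpha c^{(1)}+(1-\alpha)c^{(2)}$, where $\alpha=\sigma/(1+\sigma)$ if $\sigma\le1/2$, and $\alpha=1/2$ otherwise. We have $\|c^{(1)}\|_1\le2m/\sigma$, $\|c^{(2)}\|_1\le4m$ and $\alpha\le\sigma$. Hence $\|c\|_1\le6m$.

*Property 1.* Clearly $\mathbb E[c^{(1)}\mid S]=0$. Put

$$I_l=\sum_{j\in K_l}x_j(P^l),\qquad R_l=\sum_{j\notin K_l,\ o_j=l}x_j(P^l).$$

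Since $a'-a=\sigma/(1-\sigma)$,

$$c^{(2)}=\sum_{l}(R_l-a\Omega_l)+\sum_{l\ne l_0}\Big(I_l-\frac\sigma{1-\sigma}\Omega_l\Big).\tag{8}$$

Given $L$ and $K_l$, each seat outside $K_l$ is owned by $l$ independently with probability $a$. So, given $(S,K,L,l_0)$, the term $R_{l_0}-a\Omega_{l_0}$ has mean zero. The terms of the other parents are centred as well. Thus $\mathbb E[c^{(2)}\mid S,K]=0$.

*Property 2.* Condition on $\chi$, $L$, the parents and the owners, which together determine $A$. Then $I$ has mean $\sigma X$. The vectors $O$ and $\Omega_{l_0}$ have a common mean $\bar\Omega$, and $\sum_{l\ne l_0}\Omega_l$ has mean $(L-1)\bar\Omega$. So each of $c^{(1)}$, $c^{(2)}$ and $\mathbf 1_A-\mathbf 1_S=X-I-O$ has conditional mean $(1-\sigma)X-\bar\Omega$.

*Property 3.* Write $|v|=\|\sum_iv_i\rho_i\|$, and put

$$D=\sum_j\mathbb E|x_j(S)|^2\le m,\qquad V=\mathbb E|O-\Omega_{l_0}|^2.$$

Conditioning on $L$ changes neither quantity. Independence of the events $j\in K$ gives $\mathbb E|c^{(1)}|^2=\frac{1-\sigma}\sigma D$. Projecting $c^{(1)}$ onto functions of $(\chi,K,S_K)$ gives

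$$\mathbb E\Big|I-\frac\sigma{1-\sigma}\Omega_{l_0}\Big|^2=\frac{\sigma^2}{(1-\sigma)^2}\Big(\frac{1-\sigma}\sigma D-V\Big).\tag{9}$$

Now condition on $L$ and $l_0$. Each triple $(\chi,P^l,K_l)$ has the law of $(\chi,S,K)$. So each term in the second sum of (8) has mean square (9). Averaging first over the owners outside $K_l$ gives

$$\mathbb E|R_l-a\Omega_l|^2=a(1-a)(1-\sigma)D+a^2V.$$

All terms of (8) are orthogonal. Terms of different parents are independent and centred given $\chi$, the owners and the marks. For a single parent, the first term has mean zero given $(\chi,K_l,P^l_{K_l})$, which determines the second. Adding the mean squares gives

$$\mathbb E\big[|c^{(2)}|^2\mid L\big]=(1-\sigma)D+\big(V-(1-\sigma)D\big)\frac{1/L-2\sigma+\sigma^2}{(1-\sigma)^2}.$$

Also, $c^{(1)}$ and $c^{(2)}$ are orthogonal, because $\mathbb E[c^{(2)}\mid S,K]=0$. If $\sigma\le1/2$, the last term above has mean zero by (4). Hence

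$$\mathbb E|c|^2=(1-\sigma)D\Big(\frac{\alpha^2}\sigma+(1-\alpha)^2\Big)=\frac{1-\sigma}{1+\sigma}D.$$

If $\sigma>1/2$, then $L=1$ and $\mathbb E|c^{(2)}|^2=V$. By (9), $V\le\frac{1-\sigma}\sigma D$. Thus $\mathbb E|c|^2\le\frac{1-\sigma}{2\sigma}D$. □

### D. Proof of Lemma 4

In each part we draw a random input with a uniform hidden cohort $S^*$, and bound the expected excess loss over $S^*$.

*(a)* Take $F(y)=y$ and $\epsilon=\frac18\min\{1,\sqrt{T_1/T}\}$. Under $\mathbb P_K$, the updates are independent bits with mean $1/2-\epsilon$ on $K$ and mean $1/2$ elsewhere. Let $n_i$ count the selections of device $i$.

Draw a uniform $(m-1)$-set $K$ and distinct uniform $i,j\notin K$. The divergence of the observations under $\mathbb P_K$ from those under $\mathbb P_{K+i}$ is at most $4\epsilon^2\mathbb E_Kn_i$. Its average is at most $8\epsilon^2T/T_1\le1/8$. By Pinsker's inequality the average total variation distance is at most $1/4$, and likewise for $j$. So $\mathbb E_{K+i}n_i-\mathbb E_{K+j}n_i$ has average at most $T/2$.

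Let $W$ be the expected number of selections outside $S^*$. The same average equals $T-W/m-W/(N-m)$, so $W\ge mT/4$. The excess loss is $\epsilon W/m\ge\epsilon T/4$.

*Interpolation.* Suppose finitely many triples $(y_a,g_a,f_a)$ satisfy $\|g_a\|\le1$ and the conditions of [15]:

$$f_a\ge f_b+\langle g_b,y_a-y_b\rangle+\tfrac1{2\beta}\|g_a-g_b\|^2\quad\text{for all }a,b.\tag{10}$$

Define

$$F(y)=\max_{\|g\|\le1}\min_a\Big[f_a+\langle g,y-y_a\rangle-\tfrac1{2\beta}\|g-g_a\|^2\Big].$$

This is the conjugate of a $1/\beta$-strongly convex function on the unit ball, so it is admissible. Taking $g=g_b$ gives $F(y)\ge f_b+\langle g_b,y-y_b\rangle$. Taking $a=b$ gives $F(y_b)\le f_b$. Hence $F(y_b)=f_b$.

*Labels.* Let $\Sigma$ be a finite alphabet. Let $h$ be a function on the subsets of $[N]\times\Sigma$ of size at most $m$, with $|h(U)-h(U')|\le|U\triangle U'|$. A device $i$ with label $a\in\Sigma$ sends the update $(e_0+e_{(i,a)})/\sqrt2$. Put

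$$y_U=\frac{|U|e_0+\mathbf 1_U}{\sqrt2\,m},\qquad g_U=\frac{\beta(\mathbf 1_U-e_0/2)}{2\sqrt2\,m},\qquad f_U=\lambda h(U).$$

Then $\|g_U\|\le1$. The last two terms of (10) equal $-2\lambda|U\triangle U'|$ and $\lambda|U\triangle U'|$, so (10) holds. Thus one admissible $F$ gives every labelled set $U$ the loss $\lambda h(U)$.

*(b)* Let $\Sigma=\{0,1\}$, and let $h$ be the parity of the sum of the labels. Put $\epsilon=\frac18\min\{1,\sqrt{M/T}\}$. In each epoch, the parity on $S^*$ is odd with probability $1/2-\epsilon$, and the labels are uniform given that parity.

Every other cohort sees uniform labels. Compare with the input in which all labels are uniform. There $S^*$ is played $T/M$ times on average, so the average divergence is at most $4\epsilon^2T/M$. By Pinsker's inequality, the expected number of plays of $S^*$ is at most

$$T/M+\epsilon T\sqrt{2T/M}\le3T/4.$$

Each other play has expected excess loss $\lambda\epsilon$.

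*(c)* Let $\Sigma$ be a prime field with at least $2N$ elements, and identify the devices with distinct elements. In each epoch, draw a fresh uniform polynomial $\phi$ of degree less than $k$. Each $i\in S^*$ gets the label $\phi(i)$. All other labels are independent and uniform.

If $|S_t\cap S^*|\le k$, the labels on $S_t$ are independent and uniform given the past and $S^*$. So, up to the first choice with a larger overlap, the run has the same law as a run on uniform labels, which is independent of $S^*$. A given $(k+1)$-set lies in $S^*$ with probability $1/T_{k+1}$. Therefore

$$\Pr(|S_t\cap S^*|>k\text{ for some }t)\le\pi_k.\tag{11}$$

Let $\operatorname{agr}(U)$ be the largest number of points of $U$ on the graph of one polynomial of degree less than $k$. For a cohort with independent uniform labels, a union bound gives

$$\Pr(\operatorname{agr}\ge j)\le\binom mj|\Sigma|^{k-j}.\tag{12}$$

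Take $h=m-\operatorname{agr}$. It is nonnegative, has the required Lipschitz property, and vanishes on the labelled cohort $S^*$. Put $r=m-k$ and $i=\lfloor r/2\rfloor$. By (12), uniform labels give

$$\Pr(h\le i)\le(m/|\Sigma|)^{r-i}\le1/4,$$

so $\mathbb Eh\ge3r/8$. Combining this with (11) proves (c). □

### E. Proof of Theorem 1

Let $\Lambda$ be the sum over $k$ in (1). Let $\kappa$ be the largest $k\in\{0,\dots,m\}$ with $T_k\le T$. Note that $T_{k+1}/T_k=(N-k)/(m-k)\ge N/m\ge2$.

*Upper bound.* If $\kappa=0$, use $\mathrm{Reg}\le2T$. If $1\le\kappa\le m/2$, then $\Lambda\ge mT/2$, and Lemma 1 suffices.

If $\kappa>m/2$, use Lemma 2. For $k\ge\kappa$ we have $b_k\le8\beta/m^2$. For $k=\kappa-j\ge2$ we have

$$b_k\sqrt{T_k}\le(1+j)^22^{-j/2}\,b_\kappa\sqrt{T_\kappa}.$$

These factors are summable in $j$, which gives the bound.

*Lower bound.* Lemma 4(a) gives the first term of (1). Geometric growth of $T_k$ gives

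$$\Lambda\le(m-\kappa)T+4\min\{T,\sqrt{MT}\}.$$

If $m-\kappa\le16$, Lemma 4(b) suffices, because $\kappa<m$ implies $T<M$.

Otherwise put $u=m-\kappa-1$, $s=\lfloor u/16\rfloor\ge1$ and $k=m-s-1$. Let $n=N-m$ and $x=n/(16s)\ge1$. We have $T_{m-j}=M/\binom{n+j}j$ and $T<T_{m-u}$. Therefore

$$\pi_k\le\frac{\binom ms\binom{n+s}s}{\binom{n+16s}{16s}}\le\frac{(16ex)^s(32ex)^s}{(1+x)^{16s}}\le\Big(\frac{512e^2x^2}{(4x)^8}\Big)^s\le\frac12.$$

Since $m-k\ge(m-\kappa)/16$, Lemma 4(c) gives $\mathcal R=\Omega(\lambda\Lambda)$. □

### F. Proof of Theorem 2

We use $\ln M=m\ln(N/m)+O(m)$, which implies $m+\ln N=o(\ln M)$.

*Lower bound.* Fix a small $\delta>0$. Put $k=\lceil(\tau+\delta)m\rceil$, $j=\lceil(\tau+2\delta)m\rceil$ and $\theta=j/m$. Use the labels of Lemma 4(c), but let a device $i$ with label $a$ send $e_{(i,a)}$. A labelled cohort $U$ then has average $y_U=\mathbf 1_U/m$.

Let $\Delta=\frac\beta{2m}\frac{1-\theta}{1+\theta}$, and prescribe

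$$(g_U,f_U)=\begin{cases}\big(\frac{\beta\theta}{1+\theta}y_U,\ 0\big)&\text{if }\operatorname{agr}(U)=m,\\[2pt]\big(\frac\beta{1+\theta}y_U,\ \Delta\big)&\text{if }\operatorname{agr}(U)\le j.\end{cases}$$

These gradients have norm at most $\beta/\sqrt m\le1$. Write $g_U=\beta ay_U$, $g_{U'}=\beta by_{U'}$ and $x=|U\cap U'|/m$. Condition (10) reads

$$f_U-f_{U'}\ge\frac\beta m\Big[b(x-1)+\frac{a^2+b^2}2-abx\Big].$$

The right side is nondecreasing in $x$, so it suffices to check the largest possible $x$.

- Within one class, $x\le1$, and the right side vanishes at $x=1$.
- If $U$ is in the first class and $U'$ in the second, then $x\le\theta$. At $x=\theta$ the right side is $-\Delta$.
- In the reverse order, the right side at $x=\theta$ is $(1-2\theta)\Delta\le\Delta$.

So (10) holds, and an admissible interpolant exists. Its tangent plane at any first-class point shows that every labelled cohort has loss at least $-\beta/m$.

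The hidden cohort always has loss 0. By (11) and (12), in each epoch the server's loss is $\Delta$, except with probability at most

$$T2^m(m/N)^k+2^m|\Sigma|^{k-j}=o(1).$$

Thus $\mathcal R/T\ge\Delta-o(\beta/m)$. Now let $\delta\to0$.

*Upper bound: the surrogate.* Fix $0<\sigma<\sigma'<\tau$ and put $k=\lfloor\sigma'm\rfloor$. By Hoeffding's inequality, $\xi=\Pr(|K|>k)\le e^{-2(\sigma'-\sigma)^2m}$.

Consider one epoch, drop the index $t$, and subtract a constant so that $F(0)=0$. For a cohort $B$ and uniform $J\in B$, put

$$\bar\ell(B)=\mathbb E_JF(y(B\setminus J))\ge\ell(B),\qquad\bar g(B)=\mathbb E_J\nabla F(y(B\setminus J)).$$

Values and gradients of a convex $\beta$-smooth function satisfy (10) [15]. Apply this at $y(S)$ and $y'=y(B\setminus J)$, and average over $J$. The fluctuation $v=\nabla F(y')-\bar g(B)$ contributes

$$\mathbb E\Big[\langle v,y(B)-y'\rangle+\frac{\|v\|^2}{2\beta}\Big]\ge-\frac\beta2\mathbb E\|y(B)-y'\|^2\ge-b_m,$$

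by (7). Hence

$$\ell(S)+b_m\ge\bar\ell(B)+\langle\bar g(B),y(S)-y(B)\rangle+\tfrac1{2\beta}\|\bar g(B)-\nabla F(y(S))\|^2.\tag{13}$$

Apply Lemma 3 to the current distribution $q$, and put $\zeta=\frac1m\sum_ic_i\rho_i$. Define

$$\tilde\ell(S)=\mathbb E\Big[\mathbf 1\{|K|\le k\}\big(\bar\ell(A)+\langle\bar g(A),y(S)-y(A)+\zeta\rangle\big)-\tfrac\beta2\|\zeta\|^2\ \Big|\ S\Big].$$

Removing the indicator changes this by at most $9\xi$. The last term of (13) is at least $\langle\bar g(B)-\nabla F(y(S)),\zeta\rangle-\frac\beta2\|\zeta\|^2$. Taking $B=A$ and using property 1 gives

$$\tilde\ell(S)\le\ell(S)+b_m+9\xi\quad\text{for every }S.\tag{14}$$

Properties 2 and 3 give

$$\sum_Sq(S)\tilde\ell(S)\ge\mathbb E\ell(A)-\frac{\beta\psi(\sigma)}{2m}-9\xi.\tag{15}$$

*Upper bound: the estimate.* Expand the surrogate as

$$\tilde\ell(S)=\sum_Bw_S(B)\Big[\bar\ell(B)+\sum_iv_{S,B,i}\langle\bar g(B),\rho_i\rangle\Big]+\sum_{i,i'}u_{S,i,i'}\langle\rho_i,\rho_{i'}\rangle,$$

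where $w_S(B)$ is the left side of (5). The coefficients depend on $q$ but not on the current input. Since $\|c\|_1\le6m$, they satisfy $\sum_i|v_{S,B,i}|\le8$ and $\sum_{i,i'}|u_{S,i,i'}|\le18\beta$.

Step 3 of Algorithm 3 performs one of two probes, each with overall probability $\gamma/2$.

- Draw $B\sim\nu$, a uniform $J\in B$ and a uniform $i\in[N]$. Play a cohort containing $(B\setminus J)\cup\{i\}$. With $y'=y(B\setminus J)$, set
$$\hat\ell(S)=\frac{2w_S(B)}{\gamma\nu(B)}\big[F(y')+Nv_{S,B,i}\langle\nabla F(y'),\rho_i\rangle\big].$$
- Draw independent uniform $i,i'\in[N]$ and play a cohort containing both. Set $\hat\ell(S)=\frac{2N^2}\gamma u_{S,i,i'}\langle\rho_i,\rho_{i'}\rangle$.

Both probes use only observed updates. For every $S$,

$$\mathbb E\hat\ell(S)=\tilde\ell(S),\qquad\mathbb E|\hat\ell(S)|\le27\beta,\qquad|\hat\ell(S)|\le Z:=36\Gamma N^3/\gamma.$$

*Upper bound: conclusion.* Take $\gamma=m^{-2}$ and $\eta=1/(Zm^2)$. When $|\eta\hat\ell_t|\le1$, exponential weights has regret at most $\eta^{-1}\ln M+\eta\sum_t\langle q_t,\hat\ell_t^2\rangle$ on the estimates [16]. Probing costs at most $2\gamma$ per epoch in expectation. With (14) and (15),

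$$\frac{\mathrm{Reg}}T\le\frac{\beta\psi(\sigma)}{2m}+b_m+18\xi+\frac{2+27\beta}{m^2}+\frac{Zm^2\ln M}T.$$

Here $Zm^2\ln M=M^{\sigma'+o(1)}$ and $T=M^{\tau+o(1)}$. So every term after the first is $o(\beta/m)$.

Let $\sigma\uparrow\tau$. For $\tau>1/2$, the choice $\sigma=1/2$ also gives the bound $1/3$. □

### G. Proof of Corollary 1

Use the input of Lemma 4(c) with $k=\lfloor m/2\rfloor$. Then $\pi_k\le T2^m(m/N)^{m/2}\le1/2$. Removing devices cannot decrease $h$, so the argument also covers sets of fewer than $m$ devices. Since $\lambda m=32\varepsilon$, the expected total loss is at least $3\varepsilon T$, and each loss lies in $[0,32\varepsilon]$.

The labels of a $(k+1)$-set not contained in $S^*$ lie on a polynomial of degree less than $k$ with probability $1/|\Sigma|$. Choose $|\Sigma|\ge32T\binom N{k+1}$. With probability at least $31/32$, this happens for no such set in any epoch. On that event, every set $S$ has

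$$\operatorname{agr}=\max\{\min(k,|S|),\ |S\cap S^*|\}$$

in every epoch, so its loss is constant in time.

The complementary event contributes at most $\varepsilon T$ to the expected total loss. Hence some input in the good event has expected total loss at least $2\varepsilon T$, and its fit is at least $\varepsilon T$. □

## References

[1] Y. Jin, L. Jiao, Z. Qian, S. Zhang, S. Lu, and X. Wang, "Resource-efficient and convergence-preserving online participant selection in federated learning," in *IEEE ICDCS*, 2020.

[2] X. Chen, Y. Han, and Y. Wang, "Adversarial combinatorial bandits with general non-linear reward functions," in *ICML*, 2021.

[3] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Mathematics of Operations Research*, vol. 39, 2014.

[4] T. Lattimore, B. Kveton, S. Li, and C. Szepesvári, "TopRank: A practical algorithm for online stochastic ranking," in *NeurIPS*, 2018.

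[5] N. Cesa-Bianchi and M. Papini, "m-set adversarial bandits with winner feedback," arXiv:2610.10128, 2026.

[6] E. Hazan and T. Koren, "Linear regression with limited observation," in *ICML*, 2012.

[7] B. Bullins, E. Hazan, and T. Koren, "The limits of learning with missing data," in *NIPS*, 2016.

[8] E. M. Saad and G. Blanchard, "Constant regret for sequence prediction with limited advice," arXiv:2210.02256, 2022.

[9] J.-C. Deville and Y. Tillé, "Unequal probability sampling without replacement through a splitting method," *Biometrika*, vol. 85, 1998.

[10] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," in *IEEE FOCS*, 2001.

[11] P. Brändén and J. Jonasson, "Negative dependence in sampling," *Scandinavian Journal of Statistics*, vol. 39, 2012.

[12] R. Pemantle and Y. Peres, "Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures," *Combinatorics, Probability and Computing*, vol. 23, 2014.

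[13] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *Journal of the ACM*, vol. 42, 1995.

[14] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, 1979.

[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, 2017.

[16] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[17] G. Syswerda, "Uniform crossover in genetic algorithms," in *ICGA*, 1989.

[18] S. Bubeck, Y. T. Lee, and R. Eldan, "Kernel-based methods for bandit convex optimization," in *ACM STOC*, 2017.
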